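\documentclass[12pt]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear]{natbib}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\bf Evaluating Threshold Policies without Rank Invariance: Two Arms Suffice in an Additive Outcome Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A threshold policy affects outcomes through the award it assigns and the incentives it creates. Imai, Nishida, and Okamoto (2026) point identify the incentive-response effect from two randomized thresholds by assuming that ranks do not change. We show that, in a nonparametric additive model, the same experiment reveals how ranks change. The score is bounded achievement plus a shock. The untreated outcome is the sum of an unknown function of achievement, an unknown increasing function of baseline ability, a constant direct effect of the policy, and a shock. Baseline outcomes rise with ability, and the shocks are independent, with unknown distributions common to both arms. The award effect is constant, or arbitrary if the score shock has an analytic density. The direct effect is then identified however individuals respond. If, in addition, some individuals of every ability move toward a common level, such as the top, then the joint distribution of achievement under the two policies is identified. So are the incentive-response effect at the cutoff and its direct and mediated parts. No covariate, exclusion restriction, or copula model is used. The proof is a maximum principle for a nonlinear eigenvalue problem.
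\end{abstract}

\section{Introduction}

Scholarships, admissions, and subsidies often go to those whose score reaches a cutoff. A regression discontinuity (RD) design measures the effect of receiving the award. It misses the effect of competing for it, which reaches winners and losers alike.

\citet{INO} call this second channel the incentive-response effect and study it in experiments that randomize between two thresholds. To compare it with the RD effect, one must know how the individuals at the cutoff of one regime would have fared under the other. Randomization does not say who those individuals are. Their point identification result therefore assumes rank invariance, and their bounds assume that the cutoff rank is preserved on average.

\begin{example}[Merit scholarships in Malawi]
\citet{Berry} offered a cash award for finishing in the top 15 percent of an examination. For sixth graders, \citet{INO} estimate an RD effect of about $0.4$ and, under rank invariance, an incentive-response effect of about $-1.1$. If the offer spurs some students and discourages others of the same ability, however, ranks change. The second estimate then compares different kinds of students.
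\end{example}

This paper shows that the change in ranks can be learned from the experiment itself. Among individuals who reach the same achievement under the policy, those who started from a higher level tend to do better later. The outcome therefore carries information about the counterfactual rank. The difficulty is that using this information requires separating the effect of ability from the effect of achievement. Both are unknown functions, the instrument is binary, and the instrument may affect the outcome directly.

We resolve this difficulty in a model where ability, achievement, and a constant direct effect enter the outcome additively. Achievement is bounded, ability raises the outcome, and both the score and the outcome contain independent shocks whose unknown distributions are common to the two arms. The award effect is constant, or unrestricted when the score shock has an analytic density. We show that the identified set consists exactly of the increasing solutions of a nonlinear eigenvalue problem (Proposition~\ref{prop:set}). The eigenvalue is the direct effect, and the eigenfunction is the effect of ability.

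Our main result is Proposition~\ref{prop:main}. The eigenvalue is unique however individuals respond. The eigenfunction is unique under a responsiveness condition, which holds, for instance, if some individuals at every ability level below the top are encouraged. The experiment then identifies the whole joint distribution of achievement under the two regimes. This yields the incentive-response effect at the cutoff, its division into a direct and a mediated part, and the share of individuals who are discouraged.

Three further results address the assumptions. If nobody is discouraged, and every ability level below the top contains both responsive and nearly unresponsive individuals, no restriction linking the outcome equations of the two arms is needed (Proposition~\ref{prop:mono}). If the score has no shock, boundedness can be replaced by an observable tail condition (Proposition~\ref{prop:tail}). Under density and slope bounds, the eigenvalue problem is Lipschitz stable (Proposition~\ref{prop:stable}).

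These results exchange a restriction on behavior for a restriction on outcomes. \citet{INO} leave outcomes unrestricted under rank invariance, so neither model contains the other.

\paragraph{Plan of the Article.}
Section~\ref{sec:motiv} explains the idea in a linear example. Section~\ref{sec:design} presents the model and the identification results. Section~\ref{sec:stable} studies stability, and Section~\ref{sec:concl} concludes. Appendix~\ref{sec:proof} contains the proofs.

\paragraph{Related Literature.}
We take the design and the target parameter from \citet{INO}. \citet{Liao} also lets the score respond to the cutoff and obtains identification from parallel-trends restrictions in a two-period setting.

The dependence between two potential values of a continuous intermediate variable is a central obstacle in principal stratification. \citet{LJD} take the copula as known, \citet{Liang} selects a coupling through a rank-stickiness parameter, and \citet{CHH} use additional measurements of latent factors. The idea that an outcome model can reveal the dependence appears in \citet{BG} and \citet{SLM}. Closest to our question is \citet{WA}. They show in a linear Gaussian model that the correlation is identified under suitable coefficient restrictions, and only if the unobserved potential value affects the outcome. We identify a nonparametric joint distribution together with unknown outcome functions and unknown shock distributions.

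Our result also concerns identification with a binary instrument. \citet{Torg} and \citet{DF} allow nonseparable outcomes but require rank invariance in the first stage, as do \citet{DHS}, who relax the exclusion restriction. Their iteration of the first-stage quantile map is the deterministic predecessor of our Lemma~\ref{lem:prop}. Without a first-stage model, \citet{Dunker}, \citet{CFF}, and \citet{Loh} study additive models with an independent, excluded instrument. They impose less structure on the error than we do. For a continuous regressor, their identification results are local, generic, or based on high-level completeness-type conditions. We obtain global identification from a condition on behavior, with no exclusion restriction. In linear models, our argument reduces to identification through heteroskedasticity \citep{Lewbel,SunYe}.

We borrow three tools. Removing shocks with unknown distributions uses a theorem of \citet{GLL}; see also \citet{SH}. Using score noise to learn about outcomes beyond the cutoff follows \citet{Eckles}. The growth-rate formula for the eigenvalue is standard in nonlinear Perron--Frobenius theory \citep{GG}. The reduction to an eigenvalue problem, and the uniqueness and stability of its eigenfunction, are to our knowledge new.

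\section{Motivating Example}\label{sec:motiv}

Let $X(l)$ and $X(h)$ be the scores with and without a scholarship whose cutoff is $l$. Suppose that they are jointly normal, with standard marginals and correlation $\rho<1$. Without the award, the later outcome under regime $c$ is
\begin{align*}
Y(c,0)=\beta X(c)+aX(h)+\gamma\mathbf 1\{c=l\}+\eta,\qquad a>0,
\end{align*}
where $\eta$ is independent of the scores and has finite variance. Here $\beta$ is the return to achievement, $a$ is the effect of baseline ability, and $\gamma$ is the direct effect. The award adds a constant, which the RD design identifies and which we subtract.

The incentive-response effect at the cutoff is $\gamma+\beta(1-\rho)l$. Matching ranks across arms gives $\gamma-a(1-\rho)l$ instead. With $\gamma=0$, $a=\beta=0.5$, $\rho=0.6$, and $l=1.2$, the true effect is $0.24$, while rank matching reports $-0.24$.

The data reveal the problem. In the scholarship arm, the regression of the outcome on the score is flatter by $G_1=a(1-\rho)$, and its residual variance is larger by $G_2=a^2(1-\rho^2)$. Hence
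\begin{align*}
a=\frac{G_2+G_1^2}{2G_1}\qquad\text{and}\qquad\rho=\frac{G_2-G_1^2}{G_2+G_1^2},
\end{align*}
and $\beta$ and $\gamma$ follow. The next section shows that this type of identification requires neither linearity nor normality.

\section{Randomized Threshold Designs with Changing Ranks}\label{sec:design}

\subsection{Setup}

Each individual is assigned a threshold $C\in\{l,h\}$, where $-\infty<l<h\le\infty$ and $h=\infty$ means no policy. Under threshold $c$, the score is $X(c)$ and the award indicator is $D(c)=\mathbf 1\{X(c)\ge c\}$. Let $Y(c,d)$ be the outcome, assumed integrable, under regime $c$ with award status fixed at $d$. This is $Y(c,X(c),d)$ in the notation of \citet{INO}. We observe $C$, $X(C)$, and $Y(C,D(C))$.

A quantity is \emph{identified} under a set of assumptions if it has the same value in all structures that satisfy them and generate the observed distribution.

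\begin{assumption}\label{a:rct}
$C$ is independent of all potential variables, and $0<\P[C=l]<1$.
\end{assumption}

Let $A(c)$ denote latent achievement under regime $c$, and let $F$ be the distribution function of $A(h)$. Define
\begin{align*}
R=F(A(h))\qquad\text{and}\qquad S=F(A(l)).
\end{align*}
We call the baseline rank $R$ \emph{ability}. The variable $S$ is achievement under regime $l$, measured on the same scale. The model is
\begin{align}
X(c)&=A(c)+\varepsilon(c),\label{eq:X}\\
Y(c,0)&=g(A(c))+\alpha(R)+\gamma\mathbf 1\{c=l\}+\eta(c).\label{eq:Y}
\end{align}

\begin{assumption}\label{a:model}\quad
\begin{description}
\item[(i)] Equation \eqref{eq:X} holds, $A(l)$ and $A(h)$ lie in a compact interval $\mathcal A$, and $F$ is a homeomorphism from $\mathcal A$ onto $[0,1]$.
\item[(ii)] The pairs $(A(l),A(h))$, $(\varepsilon(l),\varepsilon(h))$, and $(\eta(l),\eta(h))$ are mutually independent, and the shocks have mean zero.
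\item[(iii)] Equation \eqref{eq:Y} holds with $g$ and $\alpha$ continuous and $\alpha(1/2)=0$. Both $\alpha$ and $m:=g\circ F^{-1}+\alpha$ are strictly increasing.
\item[(iv)] The distributions of $\varepsilon(c)$ and $\eta(c)$ do not depend on $c$.
\end{description}
\end{assumption}

All of these functions and distributions are unknown, as is $\mathcal A$. Either shock may be degenerate, and the two components of each pair may be dependent in any way. In particular, the response $A(l)-A(h)$ may take either sign and may vary among individuals of equal ability.

The independence of $\eta(h)$ in part (ii) is a distributional version of the rank sufficiency condition of \citet{INO}, imposed on achievement instead of the score. Part (iii) allows ability to confound the relation between achievement and the outcome. It requires the return to achievement, $g$, to be the same function for everyone.

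\begin{assumption}\label{a:award}
For each finite $c\in\{l,h\}$, one of the following holds, and the analyst knows which.
\begin{description}
\item[(a)] $Y(c,1)-Y(c,0)$ is constant, $X(c)$ has a positive density near $c$, and $\E[Y(c,0)\mid X(c)=x]$ is continuous at $c$.
\item[(b)] $\varepsilon(c)$ has a density that is real analytic on $\mathbb R$.
\end{description}
\end{assumption}

Case (b) covers normal and logistic shocks and leaves the award effect unrestricted.

\subsection{Target Parameters}

The incentive-response effect at score $x$ is
\begin{align*}
\theta(x)=\E[Y(l,0)-Y(h,0)\mid X(l)=x].
\end{align*}
At the cutoff, this is the parameter $\theta_{l,0}(l)$ of \citet{INO}. Under Assumption~\ref{a:model},
\begin{align}
\theta(x)=\underbrace{\gamma}_{\text{direct}}+\underbrace{\E[g(A(l))-g(A(h))\mid X(l)=x]}_{\text{through achievement}}.\label{eq:theta}
\end{align}
The two terms correspond to their paths $C\to Y$ and $C\to X\to Y$, of which they identify the sum. The second term depends on the joint distribution of $(A(l),A(h))$, which is therefore also a target.

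Identification of $\theta$ means identification almost everywhere with respect to the distribution of $X(l)$. This determines $\theta(l)$ under the usual RD conditions that $X(l)$ has a positive density near $l$ and $\theta$ is continuous at $l$.

\subsection{Point Identification without Rank Invariance}

Let $V(c)=Y(c,0)-\eta(c)$. In arm $h$, the pair $(A(h),V(h))$ lies on a curve, because $V(h)=m(R)$. This makes it possible to separate the pair from the shocks, and then to remove the shocks from arm $l$.

Next, compare an individual under regime $l$ with someone who has the same achievement under regime $h$. The difference in their systematic outcomes is
\begin{align}
W:=V(l)-m(S)=\gamma+\alpha(R)-\alpha(S).\label{eq:W}
\end{align}
Since $R$ is uniform, $\alpha(S)+W$ has quantile function $\alpha+\gamma$. For a bounded measurable function $v$ on $[0,1]$, define
\begin{align*}
(Tv)(r)=\text{the $r$-quantile of }v(S)+W,
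\end{align*}
using the essential infimum at $r=0$ and the essential supremum at $r=1$. We call $(v,t)$ a \emph{solution} if $t\in\mathbb R$, $v$ is continuous and strictly increasing, $v(1/2)=0$, and
\begin{align}
Tv=v+t.\label{eq:eigen}
\end{align}
Each solution defines a uniformly distributed \emph{implied rank}
\begin{align}
R_v=v^{-1}\big(v(S)+W-t\big).\label{eq:Rv}
\end{align}

\begin{prop}\label{prop:set}
Under Assumptions \ref{a:rct}--\ref{a:award}, the functions $F$ and $m$, the distributions of $\varepsilon(c)$ and $\eta(c)$, and the distribution of $(S,W)$ are identified. The sharp identified set for $(\alpha,\gamma)$ is the set of solutions of \eqref{eq:eigen}. In any structure with $(\alpha,\gamma)=(v,t)$, we have $g=(m-v)\circ F$ and $R=R_v$.
\end{prop}

It remains to determine when the solution is unique. We cannot learn the return to achievement over a range in which nobody moves, so some condition on responses is needed.

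\begin{assumption}\label{a:resp}
There is $z\in[0,1]$ with the following property. For each $r\ne z$, there is a compact set $J_r$ in the closed segment between $r$ and $z$, with $r\notin J_r$, such that
\begin{align*}
\P[R\in I,\ S\in J_r]>0
\end{align*}
for every nondegenerate interval $I\subseteq[0,1]$ that has $r$ as an endpoint.
\end{assumption}

With $z=1$, some individuals at every ability level below the top are encouraged. With $z=0$, some at every level above the bottom are discouraged. An interior $z$ describes attraction to a target. The responding fraction may be arbitrarily small, everyone else may behave in any way, and $z$ need not be known. The assumption holds whenever $(R,S)$ has full support on $[0,1]^2$, but it also allows every response to be small.

\begin{prop}\label{prop:main}
Suppose that Assumptions \ref{a:rct}--\ref{a:award} hold.
\begin{description}
\item[(i)] The direct effect is identified. Iterating $T$ from the zero function gives
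\begin{align}
\gamma=\lim_{k\to\infty}\frac{(T^k0)(1/2)}{k}.\label{eq:growth}
\end{align}
The average effect through achievement, $\E[g(A(l))-g(A(h))]$, is also identified.
\item[(ii)] If Assumption~\ref{a:resp} is added, then $g$, $\alpha$, and the joint distribution of $(A(l),A(h))$ are identified. So are $\theta$ and both terms in \eqref{eq:theta}.
\end{description}
\end{prop}

The idea behind part (ii) is as follows. Take two solutions and a rank $r$ at which their difference is largest. They must agree about which individuals have ability below $r$. This is possible only if individuals who start next to $r$ move to places where the difference is again largest. The maximum therefore spreads along the responses until it reaches $z$. The minimum does the same, so the difference is constant. The endpoints of $[0,1]$ require a separate argument.

\begin{remark}
Part (ii) identifies the share of discouraged individuals, $\P[A(l)<A(h)]$, and the distribution of ability at the cutoff. Within the model, the data therefore determine whether achievement satisfies rank invariance or mean-rank invariance.
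\end{remark}

\begin{remark}[Heterogeneous direct effects]
Replace $\gamma$ by a random variable with values in $[\gamma_-,\gamma_+]$. Let it depend on $(A(l),A(h))$ in any way, with the three jointly independent of the shocks. Then $\alpha+\gamma_-\le T\alpha\le\alpha+\gamma_+$. By the proof of part (i), every limit point of the sequence in \eqref{eq:growth} lies in $[\gamma_-,\gamma_+]$. If all individual direct effects have one sign, the formula cannot return the opposite sign.
\end{remark}

\begin{remark}[Assumption~\ref{a:resp} cannot be dropped]
Let $U$ be uniform on $[0,1]$. Let $U'=U$ if $U\notin[1/3,2/3]$, and otherwise let $U'$ be an independent uniform draw from $[1/3,2/3]$. Set $A(l)=2U'-U\in[0,1]$ and $\gamma=0$. Up to normalization, consider the structures
\begin{align*}
A(h)=U,\ \ g(a)=a,\ \ \alpha(r)=r\qquad\text{and}\qquad A(h)=U',\ \ g=0,\ \ \alpha(r)=2r.
\end{align*}
Both have $V(l)=2U'$ and $V(h)=2A(h)$, so they generate the same data. In the second, $\theta=0$. In the first, $\E[\theta(X(l))X(l)]=3\E[(U'-U)^2]>0$.
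\end{remark}

The additive model is needed for only one measured variable, such as a follow-up test. Once that variable has revealed how ranks change, other outcomes need only a rank sufficiency condition in the control arm. The policy may affect them in any way.

\begin{corollary}\label{cor}
Let $h=\infty$, and suppose that Assumptions \ref{a:rct}--\ref{a:resp} hold. Let $Z(c,d)$ be another observed, integrable outcome such that
\begin{align*}
\E[Z(h,0)\mid A(l),A(h),\varepsilon(l),\varepsilon(h)]=\mu(R)
\end{align*}
for some function $\mu$. Then $\E[Z(l,0)-Z(h,0)\mid X(l)=x]$ is identified for almost every $x<l$. It is identified at $x=l$ if it is continuous there and $X(l)$ has a positive density near $l$.
\end{corollary}

\subsection{Relaxing the Model}

\subsubsection{Policies That Discourage No One}

If the policy never lowers achievement, the two arms may have unrelated outcome equations and different shock distributions. Replace \eqref{eq:Y} by
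\begin{align}
Y(h,0)=m(R)+\eta(h),\qquad Y(l,0)=g(A(l))+\alpha(R)+\eta(l),\label{eq:free}
\end{align}
where $m$ is no longer tied to $g$ and $\alpha$. Write $m_l=g\circ F^{-1}+\alpha$. The direct effect is now $m_l(R)-m(R)+\eta(l)-\eta(h)$. It varies with ability and has an idiosyncratic component of unknown distribution.

\begin{prop}\label{prop:mono}
Suppose that Assumptions \ref{a:rct}, \ref{a:model}(i)--(ii), and \ref{a:award} hold. Suppose that \eqref{eq:free} holds with $m$, $m_l$, and $\alpha$ continuous and strictly increasing and with $\alpha(1/2)=0$. Suppose also that $S\ge R$ almost surely, that the support of $(R,S)$ contains the diagonal of $[0,1]^2$, and that Assumption~\ref{a:resp} holds with $z=1$. Then $m$, $g$, $\alpha$, the joint distribution of $(A(l),A(h))$, and $\theta$ are identified.
\end{prop}

\begin{remark}
A standard effort model satisfies the three conditions on $(R,S)$. Let $h=\infty$, let $\varepsilon(l)$ be normal, and let $A(l)$ maximize $B\,\P[a+\varepsilon(l)\ge l]-(a-A(h))^2/2$ over $a\in\mathcal A$. Suppose that the value of the award, $B>0$, is independent of $A(h)$ and has zero in its support. Then
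\begin{align*}
\min\{bB,\ \max\mathcal A-A(h)\}\le A(l)-A(h)\le\sqrt{2B},
\end{align*}
where $b>0$ is the minimum of the shock density on $l-\mathcal A$. These bounds give all three conditions. Individuals who value the award highly can overtake abler individuals who do not.
\end{remark}

\subsubsection{Unbounded Scores}

Bounded achievement can be replaced by the condition that the policy does not add mass to the tails of the score distribution.

\begin{prop}\label{prop:tail}
Suppose that $\varepsilon(c)=0$ is known. Let Assumptions \ref{a:rct}, \ref{a:model}, and \ref{a:award}(a) hold, except that $\mathcal A$ is an open interval, possibly $\mathbb R$, and $(0,1)$ replaces $[0,1]$. Suppose that $\alpha(R)$ and $g(A(c))$ are integrable and that the characteristic function of $\eta(h)$ is nonzero on a dense set. Suppose finally that, for some nonempty compact $K\subset(0,1)$,
\begin{align}
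\P[S\in B]\le\P[R\in B]\quad\text{for all Borel }B\subseteq(0,1)\setminus K.\label{eq:tail}
\end{align}
Then $\gamma$ is identified. If the true structure satisfies Assumption~\ref{a:resp} on $(0,1)$, then $g$, $\alpha$, the joint distribution of $(X(l),X(h))$, and $\theta$ are identified, even among structures that need not satisfy that assumption.
\end{prop}

Condition \eqref{eq:tail} involves only the two observed score distributions. It holds in the example of Section~\ref{sec:motiv}. When $|\rho|<1$, that example thus remains identified for an analyst who assumes neither linearity nor normality.

\begin{remark}[The tail condition cannot be dropped]
Let $(H,H')$ be jointly normal with standard marginals and correlation $1/2$, and let $X(l)=2H'-H+1$. One structure has $X(h)=H$ and $Y(c,0)=X(c)+H+\eta$. Another has $X(h)=H'$ and $Y(c,0)=2H'+\mathbf 1\{c=l\}+\eta$. Both satisfy Assumption~\ref{a:resp}, and they generate the same data. Their direct effects are $0$ and $1$.
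\end{remark}

\section{Stability}\label{sec:stable}

The proof of Proposition~\ref{prop:main} looks at extreme points, which could suggest that the conclusion is fragile. Under density and slope bounds, however, every approximate solution is close to the truth. Recall that the L\'evy distance between distribution functions $G$ and $G'$ is the smallest $\lambda\ge0$ such that $G(y-\lambda)-\lambda\le G'(y)\le G(y+\lambda)+\lambda$ for all $y$.

\begin{prop}\label{prop:stable}
Let Assumption~\ref{a:model} hold, and let $L\ge1$. Suppose that $(R,S)$ has a density on $[0,1]^2$ with values in $[1/L,L]$, and that all difference quotients of $\alpha$ lie in $[1/L,L]$. There are $\lambda_0>0$ and $M<\infty$, depending only on $L$, with the following property.

Let $v$ be nondecreasing and $L$-Lipschitz with $v(1/2)=0$, and let $t\in\mathbb R$. If the L\'evy distance between the distributions of $v(S)+W-t$ and $v(R)$ is at most $\lambda\in(0,\lambda_0]$, then
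\begin{align*}
|t-\gamma|+\sup_{r\in[0,1]}|v(r)-\alpha(r)|\le M\lambda.
\end{align*}
\end{prop}

To apply the bound, suppose that the analyst uses the distribution of a pair $(\hat S,\hat W)\in[0,1]\times\mathbb R$ that can be coupled with the truth so that
\begin{align*}
\P\big[|\hat S-S|+|\hat W-W|>\lambda\big]\le\lambda,\qquad 0<2L\lambda\le\lambda_0.
\end{align*}
This changes the L\'evy misfit of every candidate $(v,t)$ by at most $L\lambda$. A candidate that minimizes the perturbed misfit therefore has true misfit at most $2L\lambda$, and it lies within $2LM\lambda$ of $(\alpha,\gamma)$.

The perturbation may be estimation error. Solving \eqref{eq:eigen} then loses only a constant factor relative to the preceding deconvolution. It may also be an omitted term in $V(l)$, such as an interaction between ability and the response. That term may be arbitrarily large for a fraction $\lambda$ of the population.

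\section{Conclusion}\label{sec:concl}

When individuals respond differently to a threshold policy, ranks change, and matching ranks across arms can give the incentive-response effect the wrong sign. Under the additive model and responsiveness condition of Section~\ref{sec:design}, a two-arm experiment identifies how ranks change. It then separates the effect of the award, the effect of induced achievement, and the direct effect of the policy.

Our results concern identification and stability. We have not developed confidence intervals or reanalyzed the Malawi data. Deconvolution with unknown shocks can converge slowly \citep{GLL}, so applications will probably need low-dimensional approximations to $g$ and $\alpha$. Whether additional arms can replace additivity remains open.

\appendix
\section{Proofs}\label{sec:proof}

We use the following case of Theorem 1 of \citet{GLL}.

\begin{lemma}[Gassiat, Le Corff, and Leh\'ericy]\label{lem:GLL}
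Consider sums $(B_1,B_2)+(N_1,N_2)$ in which $(B_1,B_2)$ is bounded, $N_1$ and $N_2$ have mean zero, and $(B_1,B_2)$, $N_1$, and $N_2$ are mutually independent. Suppose that
\begin{quote}
\emph{(H)} for every $\zeta\in\mathbb C$, neither $\xi\mapsto\E[e^{\zeta B_1+\xi B_2}]$ nor $\xi\mapsto\E[e^{\xi B_1+\zeta B_2}]$ vanishes identically.
\end{quote}
Within this class, the distribution of the sum determines the distributions of $(B_1,B_2)$, $N_1$, and $N_2$.
\end{lemma}

By uniqueness of Laplace transforms, (H) says that the complex measures $\E[e^{\zeta B_1};B_2\in\cdot\,]$ and $\E[e^{\zeta B_2};B_1\in\cdot\,]$ are nonzero for every $\zeta$.

\begin{proof}[Proof of Proposition~\ref{prop:set}]
\emph{Step 1: removing the award.} We show that the distribution of $(X(c),Y(c,0))$ is identified. For $c=\infty$, it is observed by Assumption~\ref{a:rct}. Under Assumption~\ref{a:award}(a), the jump of the regression at $c$ is the constant award effect, which we subtract.

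Under Assumption~\ref{a:award}(b), let $f$ be the density of $\varepsilon(c)$. This shock is independent of $(A(c),Y(c,0))$. For each real $s$, the measure $\E[e^{isY(c,0)};X(c)\in\cdot\,]$ therefore has density
\begin{align*}
x\mapsto\E[e^{isY(c,0)}f(x-A(c))].
\end{align*}
This function is real analytic, because $A(c)$ is bounded and $f$ extends holomorphically to a neighborhood of each compact interval. It is observed for $x<c$, so it is determined for all $x$.

\emph{Step 2: removing the shocks.} In arm $h$, each of $A(h)$ and $V(h)=m(F(A(h)))$ is a continuous function of the other. Each of the two measures in (H) thus has a nowhere vanishing density with respect to a probability measure, and (H) holds. This is the errors-in-variables case treated in Corollary 4 of \citet{GLL}. Lemma~\ref{lem:GLL} identifies the shock distributions and the distribution of $(A(h),V(h))$. The latter gives $F$, and its support is the graph of $m\circ F$.

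By Assumption~\ref{a:model}(iv), dividing characteristic functions gives that of $(A(l),V(l))$ near the origin. This vector is bounded, so its distribution is determined. Hence so is that of $(S,W)$.

\emph{Step 3: the identified set.} In any structure that generates the data, \eqref{eq:W} shows that $(\alpha,\gamma)$ is a solution and that $R=R_\alpha$. The definition of $m$ gives $g=(m-\alpha)\circ F$.

Conversely, let $(v,t)$ be a solution. Keep $A(l)$ and the shocks, and replace $(A(h),g,\alpha,\gamma)$ by $(F^{-1}(R_v),(m-v)\circ F,v,t)$. The variable $R_v$ is uniform and is a function of the original $(A(l),A(h))$, so Assumption~\ref{a:model} holds. The new systematic outcomes are $m(R_v)$ under regime $h$ and
\begin{align*}
m(S)-v(S)+v(R_v)+t=m(S)+W=V(l)
\end{align*}
under regime $l$. The distribution of $(X(c),Y(c,0))$ is therefore unchanged for each $c$. Draw $Y(c,1)$ from its original conditional distribution given $(X(c),Y(c,0))$, and draw $C$ independently. The resulting structure satisfies Assumptions \ref{a:rct}--\ref{a:award} and generates the same data.
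\end{proof}

To prove uniqueness, we compare $(\alpha,\gamma)$ with the pair $(v,t)$ of a second structure that generates the same data. On the probability space of the first structure, put $R'=R_v$. The distribution of $(S,W)$ is common to the two structures, so $(R',S)$ has the distribution that $(R,S)$ has in the second one. Let $\Delta=v-\alpha$ and $\delta=t-\gamma$. Equations \eqref{eq:W} and \eqref{eq:Rv} give
\begin{align}
v(R')-\alpha(R)=\Delta(S)-\delta.\label{eq:key}
\end{align}
Call $r$ a \emph{barrier} if the events $\{R\le r\}$ and $\{R'\le r\}$ coincide almost surely. Both have probability $r$, so one inclusion suffices. Exchanging the two structures changes the signs of $\Delta$ and $\delta$ and preserves the barriers.

The next lemma holds whether ranks lie in $[0,1]$ or in $(0,1)$.

\begin{lemma}\label{lem:prop}
Suppose that $\delta=0$ and that $(R,S)$ satisfies Assumption~\ref{a:resp} with point $z$. Let $k\in\mathbb R$.
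\begin{description}
\item[(a)] If $\{\Delta\ge k\}$ consists of barriers and contains a point other than $1$, it contains $z$.
\item[(b)] If $\{\Delta\le k\}$ consists of barriers and contains a point other than $0$, it contains $z$.
\end{description}
\end{lemma}

\begin{proof}
For (a), let $E=\{\Delta\ge k\}$, take $r_0\in E$ with $r_0<1$, and suppose that $z\notin E$. Among the points of $E$ in the closed segment between $r_0$ and $z$, let $r$ be the closest to $z$. Then $r\ne z$. Also $r<1$, since either $r<z$ or $r\le r_0$.

The compact set $J_r$ does not meet $E$, so $\Delta\le k-\kappa$ on $J_r$ for some $\kappa>0$. Choose $r_1\in(r,1)$ with $\alpha(r_1)<\alpha(r)+\kappa$. The event $\{r<R<r_1,\ S\in J_r\}$ has positive probability. On this event, \eqref{eq:key} gives
\begin{align*}
v(R')=\alpha(R)+\Delta(S)<\alpha(r)+k\le v(r).
\end{align*}
Thus $R'<r<R$ with positive probability, although $r$ is a barrier. This is a contradiction.

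For (b), the same choice gives a barrier $r>0$ with $\Delta(r)\le k$ and $\Delta\ge k+\kappa$ on $J_r$. Choose $r_1\in(0,r)$ with $\alpha(r_1)>\alpha(r)-\kappa$. On $\{r_1<R<r,\ S\in J_r\}$ we have $v(R')>\alpha(r)+k\ge v(r)$, so $R<r<R'$. This is again a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
(i) The map $T$ preserves pointwise order and commutes with adding constants. We have $T\alpha=\alpha+\gamma$ and $\alpha-\alpha(1)\le0\le\alpha-\alpha(0)$. Applying $T^k$ gives
\begin{align*}
|T^k0-k\gamma|\le\alpha(1)-\alpha(0),
\end{align*}
which proves \eqref{eq:growth}. Since $T$ is identified, so is $\gamma$. The average effect through achievement equals $\E[V(l)]-\E[V(h)]-\gamma$ and is therefore identified.

(ii) Take two structures that satisfy Assumption~\ref{a:resp}, with points $z$ and $z'$. By part (i), $\delta=0$. Let $E_+$ and $E_-$ be the sets on which the continuous function $\Delta$ attains its maximum and minimum.

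If $r\in E_+$ and $R\le r$, then \eqref{eq:key} gives $v(R')\le\alpha(r)+\Delta(r)=v(r)$, so $R'\le r$. If $r\in E_-$ and $R>r$, it gives $v(R')>v(r)$, so $R'>r$. Both sets therefore consist of barriers.

Suppose that $\Delta$ is not constant. Then $E_+$ and $E_-$ are nonempty and disjoint, so they cannot both contain $z$. Lemma~\ref{lem:prop} implies that
\begin{align*}
E_+=\{1\}\quad\text{or}\quad E_-=\{0\}.
\end{align*}
They cannot both contain $z'$ either. Applying Lemma~\ref{lem:prop} with the structures exchanged gives
\begin{align*}
E_-=\{1\}\quad\text{or}\quad E_+=\{0\}.
\end{align*}
Each of the four combinations either assigns two different values to one set or makes $E_+=E_-$. Hence $\Delta$ is constant, and $\Delta(1/2)=0$ gives $v=\alpha$.

By Proposition~\ref{prop:set}, the two structures have the same $g$, the same distribution of $(A(l),A(h))$, and the same distribution of $\varepsilon(l)$. These determine \eqref{eq:theta}.
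\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For real $s$,
\begin{align*}
\E[Z(h,0)e^{isX(h)}]=\E[\mu(R)e^{isA(h)}]\,\E[e^{is\varepsilon(h)}].
\end{align*}
The left side is observed, and the last factor is identified and nonzero near $s=0$. The remaining factor is entire in $s$, so it is identified. Hence $\mu$ is identified almost everywhere. For $x<l$, the effect equals $\E[Z(l,0)\mid X(l)=x]-\E[\mu(R)\mid X(l)=x]$. The first term is observed, and the second is identified by Proposition~\ref{prop:main}(ii). Letting $x\uparrow l$ gives the value at the cutoff.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
Step 1 of the proof of Proposition~\ref{prop:set} applies unchanged, as does the analysis of arm $h$ in Step 2. Thus $F$, $m$, and the distribution of $(X(l),Y(l,0))$ are identified.

We verify (H) for $(A(l),V(l))$. Since $R\le S$, we have $V(l)\le m_l(S)$. The events $\{V(l)>m_l(1)-e\}$ and $\{S<e\}$ have positive probability for every $e>0$, because $(1,1)$ and $(0,0)$ lie in the support of $(R,S)$. As $e\downarrow0$, $A(l)$ tends uniformly to $\max\mathcal A$ on the first event, and $V(l)$ tends uniformly to $m_l(0)$ on the second. For fixed $\zeta$ and small $e$, it follows that
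\begin{align*}
\E[e^{\zeta A(l)};V(l)>m_l(1)-e]\ne0\qquad\text{and}\qquad\E[e^{\zeta V(l)};S<e]\ne0.
\end{align*}
So (H) holds, and Lemma~\ref{lem:GLL} identifies the distributions of $(S,V(l))$ and $\varepsilon(l)$.

The support of $(S,V(l))$ is the image of the compact support of $(R,S)$ under $(r,s)\mapsto(s,\,m_l(s)+\alpha(r)-\alpha(s))$. The support of $(R,S)$ lies in $\{r\le s\}$ and contains the diagonal. The highest point of the image above $s$ is therefore $m_l(s)$, which identifies $m_l$.

Now put $W=V(l)-m_l(S)=\alpha(R)-\alpha(S)$. The distribution of $(S,W)$ is identified, and \eqref{eq:key} holds with $\delta=0$ for any two admissible structures. The proof of Proposition~\ref{prop:main}(ii) then identifies $\alpha$ and the distribution of $(R,S)$. Finally, $g=(m_l-\alpha)\circ F$ and $\theta(x)=\E[g(A(l))+\alpha(R)-m(R)\mid X(l)=x]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
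Subtract the award effect as before. The function $F$ is observed, $m$ is the continuous regression of $Y(h,0)$ on $R$, and the residual gives the distribution of $\eta(h)$. Dividing characteristic functions on a dense set and using continuity identifies the distribution of $(S,W)$. Thus \eqref{eq:key} holds for the true structure and any second structure that generates the same data. The function $\Delta$ is continuous and integrable on $(0,1)$.

\emph{Step 1: a rearrangement identity.} Fix $k\in\mathbb R$. Define
\begin{gather*}
B_y=\{\alpha(R)+k\le y\},\qquad B'_y=\{v(R')\le y\},\\
n_k(y)=\min\{\P[B_y\setminus B'_y],\ \P[B'_y\setminus B_y]\}.
\end{gather*}
The function $n_k$ is continuous because $\alpha(R)$ and $v(R')$ have no atoms. By Fubini's theorem,
\begin{align*}
\E[(v(R')-\alpha(R)-k)_+]=\int\P[B_y\setminus B'_y]\,dy=\int\Big\{(\P[B_y]-\P[B'_y])_++n_k(y)\Big\}\,dy.
\end{align*}
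Replacing $R'$ by $R$ leaves $\P[B'_y]$ unchanged and makes the two events nested. The first part of the last integral therefore equals $\E[(\Delta(R)-k)_+]$. By \eqref{eq:key},
\begin{align*}
\E[(\Delta(S)-\delta-k)_+]=\E[(\Delta(R)-k)_+]+\int n_k(y)\,dy.
\end{align*}
If $\delta\ge0$ and $k\ge k_0:=\max_K\Delta$, then $(\Delta-\delta-k)_+$ vanishes on $K$. Condition \eqref{eq:tail} then yields
\begin{align}
\E[(\Delta(R)-k)_+]+\int n_k(y)\,dy\le\E[(\Delta(R)-\delta-k)_+]<\infty.\label{eq:rearr}
\end{align}

\emph{Step 2: the direct effect.} Suppose that $\delta>0$. Then \eqref{eq:rearr} with $k=k_0$ forces $\Delta\le k_0$ almost everywhere, and hence everywhere. By \eqref{eq:key}, $v(R')\le\alpha(R)+k_0-\delta$. Comparing quantiles gives $\Delta\le k_0-\delta$, which contradicts the definition of $k_0$. Exchanging the structures rules out $\delta<0$. Thus $\gamma$ is identified.

\emph{Step 3: the eigenfunction.} With $\delta=0$, \eqref{eq:rearr} gives $n_k\equiv0$ for every $k\ge k_0$. Let $r$ satisfy $\Delta(r)\ge k_0$, and take $k=\Delta(r)$ and $y=v(r)$. Then $B_y=\{R\le r\}$ and $B'_y=\{R'\le r\}$, so $r$ is a barrier. Lemma~\ref{lem:prop}(a) now gives $\Delta(z)\ge\Delta(r)$ for every such $r$. Hence $\Delta(z)=\sup\Delta$.

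The derivation of the barriers did not use Assumption~\ref{a:resp}. Exchanging the structures therefore shows that every $r$ with $\Delta(r)\le\min_K\Delta$ is also a barrier. Lemma~\ref{lem:prop}(b), applied to the true structure, gives $\Delta(z)=\inf\Delta$. So $\Delta$ is constant and equals zero. It follows that $R'=R$ and that the two structures share $g$, the distribution of $(X(l),X(h))$, and $\theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Let $\Delta=v-\alpha$, $\delta=t-\gamma$, and $q=\max\Delta-\Delta$. As a difference of nondecreasing $L$-Lipschitz functions, $\Delta$ is $L$-Lipschitz. Let $r_0$ be a zero of $q$, let $\omega=\max q$, and write $|B|$ for Lebesgue measure. We take $\lambda_0$ small enough for the choices below.

The hypotheses are preserved by the reflection that replaces $(R,S,W,\gamma,t)$ with $(1-R,1-S,-W,-\gamma,-t)$ and $\alpha(r),v(r)$ with $-\alpha(1-r),-v(1-r)$. This reflection changes the sign of $\delta$ and exchanges the roles of the maximum and minimum of $\Delta$.

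The L\'evy bound gives $\P[v(S)+W-t<v(r)-\lambda]\le\P[v(R)<v(r)]+\lambda\le r+\lambda$. By \eqref{eq:W}, this reads
\begin{align}
\P\big[\alpha(R)-\alpha(r)<q(S)-q(r)+\delta-\lambda\big]\le r+\lambda\quad\text{for all }r\in[0,1].\label{eq:levy}
\end{align}

\emph{Step 1: the direct effect.} Take $r=\min\{r_0,1-2\lambda\}$, so that $q(r)\le2L\lambda$. If $\delta>5L\lambda$, the event in \eqref{eq:levy} contains $\{R\le r+2\lambda\}$, which is impossible. By reflection, $|\delta|\le5L\lambda$.

\emph{Step 2: two inequalities.} Put $e_r=q(r)+6L\lambda$. By \eqref{eq:levy} and Step 1, the event
\begin{align*}
H_r=\{\alpha(R)-\alpha(r)<q(S)-e_r\}
\end{align*}
has probability at most $r+\lambda$. It contains $\{R<r-Le_r\}$. For $0<w\le1-r$, it also contains the disjoint event $\{r<R<r+w,\ q(S)\ge e_r+Lw\}$. The latter thus has probability at most $Le_r+\lambda\le2Le_r$. The lower density bound gives
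\begin{align}
|\{q\ge e_r+Lw\}|\le2L^2e_r/w.\label{eq:A}
\end{align}
The complement of $H_r$ lies in $\{R\ge r-Le_r,\ q(S)\le e_r+L(1-r)\}$. The upper density bound gives
\begin{align}
1-r-\lambda\le L(1-r+Le_r)\,|\{q\le e_r+L(1-r)\}|.\label{eq:B}
\end{align}

\emph{Step 3: $\Delta$ is nearly maximal on a set of fixed size.} Let $w=24L^3\lambda$ and $p=1/(6L^3)$. If $r_0\le1-w$, then \eqref{eq:A} at $r_0$ gives $|\{q\le3Lw\}|\ge1/2$. Otherwise, take $r=1-w$, for which $e_r\le2Lw$. Then \eqref{eq:B} gives $w/2\le3L^3w\,|\{q\le3Lw\}|$. In both cases, and then by reflection,
\begin{align}
|\{q\le3Lw\}|\ge p\qquad\text{and}\qquad|\{q\ge\omega-3Lw\}|\ge p.\label{eq:mass}
\end{align}

\emph{Step 4: conclusion.} By \eqref{eq:mass}, some $r\le1-p$ has $q(r)\le3Lw$, and hence $e_r\le4Lw$. Let $w'=12L^3w/p$, which is at most $p$ when $\lambda_0$ is small. Applying \eqref{eq:A} with $w'$ gives $|\{q\ge e_r+Lw'\}|\le2p/3$. Together with the second bound in \eqref{eq:mass}, this forces $\omega-3Lw<e_r+Lw'$.

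Thus $\omega<7Lw+Lw'$, which is a multiple of $\lambda$ depending only on $L$. Since $\Delta(1/2)=0$, we have $\sup|\Delta|\le\omega$. Adding the bound from Step 1 completes the proof.
\end{proof}

\end{document}
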